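\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calM}{\mathcal M}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\Rh}{R^{\frac12}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}
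\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Turnpike subspaces for minimal energy supply]{Turnpike subspaces for the minimal energy supply of infinite-dimensional port-Hamiltonian systems with finitely many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study state transitions with minimal energy supply for a linear port-Hamiltonian system $\dot x=(J-R)x+Bu$ on a Hilbert space, with finitely many constrained inputs and with endpoints that can be connected through the origin. We characterize the closed subspaces towards which all nearly optimal trajectories have the integral turnpike property. If $J$ is $R$-bounded with bound less than one, then $\ker R$ is always such a subspace: the spectral gap of $R$ required so far is not needed, and for optimal trajectories the turnpike even holds pointwise in time. For bounded $R$ and unbounded $J$, an example shows that the gap cannot simply be omitted.
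\end{abstract}

\maketitle

\section{Introduction}
An optimal control problem (OCP) has a turnpike if its solutions spend most of a long horizon near a set that does not depend on the horizon. For infinite-dimensional problems with a coercive control cost, this is well understood under stabilizability and detectability assumptions \cite{TZZ18}. Necessary conditions are given in \cite{GL24}, and weaker estimates for weakly controllable systems in \cite{HZ21,ZT26}. A second approach derives turnpikes from strict dissipativity \cite{GM16,TZ18}.

For port-Hamiltonian systems the natural cost is the supplied energy, which is not coercive in the control. Schaller et al.\ \cite{SPFWM21} found that in finite dimensions the optimal states then stay near the kernel of the dissipation matrix. This was extended to descriptor systems in \cite{FMPSW22} and to nonlinear systems in \cite{K23}. Turnpikes with unobserved directions in regular problems are treated in \cite{PS20}.

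The present paper concerns the following OCP on a Hilbert space $\calH$:
\begin{equation}\label{e:ocp}
\begin{aligned}
\min_{u\in\calU_T}\ &\int_0^T\Re\ip{u(t)}{y(t)}\,dt\\
&\dot x=(J-R)x+Bu,\qquad y=B^*x,\\
&x(0)=x_0,\qquad x(T)=x_1.
\end{aligned}
\end{equation}
Here $J^*=-J$, $R^*=R\ge0$, and the $m<\infty$ inputs take values in a compact convex neighborhood of zero. One of $J,R$ is relatively bounded with respect to the other, with bound less than one. Philipp, Schaller, Faulwasser, Maschke and Worthmann \cite[Thm.~6]{PSFMW21} proved that optimal states $x_T^\star$ satisfy
\begin{equation}\label{e:old}
\int_0^T\dist^2(x_T^\star(t),\ker R)\,dt\le F(x_0)\qquad\text{for all large }T,
\end{equation}
under two assumptions. First, $x_0$ can be steered to $0$ and $0$ to $x_1$. Second, $R$ has a \emph{spectral gap}, that is, $\sigma(R)\cap(0,\varepsilon)=\emptyset$ for some $\varepsilon>0$. Later work on such costs in infinite dimensions covers boundary control, existence of minimizers and Lur'e equations \cite{RS25,HR26}. To our knowledge, \eqref{e:old} is still the best turnpike result for \eqref{e:ocp} in this setting.

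We keep the setting and the reachability assumption of \cite{PSFMW21} and improve that theorem in three ways.
\begin{itemize}
\item If $J$ is $R$-bounded with bound less than one, \eqref{e:old} holds \emph{without any condition on the spectrum of $R$} (Theorem~\ref{t:nogap}). In the other case the gap cannot simply be omitted, even for one input (Proposition~\ref{p:counter}).
\item In both cases we give a necessary and sufficient condition on a closed subspace $\calV$ for \eqref{e:old} to hold, with $\calV$ in place of $\ker R$, along all nearly optimal trajectories (Theorem~\ref{t:char}). For the Timoshenko beam of \cite{PSFMW21}, this replaces the infinite-dimensional space $\ker R$ by a two-dimensional one.
\item For every such $\calV$, the deviation of optimal states from $\calV$ splits asymptotically into two fixed boundary layers in $L^2$. If the resolvent of $J-R$ is bounded near $\pm i\infty$ on the imaginary axis, the deviation is also uniformly small away from the endpoints (Theorem~\ref{t:layers}).
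\end{itemize}
The gap is used in \cite{PSFMW21} to bound $\dist(z,\ker R)$ by $\|\Rh z\|$ for every state $z$. We need such a bound only after integration, and only along differences of feasible trajectories. These differences have compact support. Since there are finitely many inputs, their Fourier transforms lie in an analytic family of finite-dimensional spaces. This gives the bound on every compact frequency interval, so that only high frequencies remain to be examined.

Section~\ref{s:ocp} fixes the setting and provides the tools. Section~\ref{s:tp} begins with two examples, proves the turnpike theorems and discusses their assumptions. Section~\ref{s:con} concludes.

\section{The Optimal Control Problem}\label{s:ocp}
Let $\calH$ be a separable complex Hilbert space, with scalar product linear in the first argument. Let $J$ be skew-adjoint, $R$ self-adjoint and non-negative, and $B:\C^m\to\calH$ linear. Throughout, one of the following holds with some $a\in[0,1)$ and $a'\ge0$:
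\begin{itemize}
\item[(I)] $\dom R\subset\dom J$ and $\|Jz\|\le a\|Rz\|+a'\|z\|$ for $z\in\dom R$;
\item[(II)] $\dom J\subset\dom R$ and $\|Rz\|\le a\|Jz\|+a'\|z\|$ for $z\in\dom J$.
\end{itemize}
Then $A:=J-R$ generates a contraction semigroup $\calT$ \cite[Thm.~III.2.7]{EN00}. Solutions of $\dot x=Ax+Bu$ are always mild solutions. The set $\UU\subset\C^m$ is compact and convex with $0$ in its interior, and $u_{\max}:=\max_{v\in\UU}\|v\|$. We write $\calU_T$ for the measurable maps $[0,T]\to\UU$, and $\calR_T(z)$ for the states to which they steer $z$ at time $T$.

Functions on intervals are extended by zero. The norm and scalar product of $L^2$ over $\R$ carry the index $2$. We put $S_Tf:=f(\cdot-T)$ and $\hat f(\omega):=\int e^{-i\omega t}f(t)\,dt$.

We use two results from \cite[Prop.~2 and Thm.~4]{PSFMW21}. First, every solution on $[0,T]$ with integrable control satisfies $x(t)\in\dom\Rh$ a.e., $\Rh x\in L^2(0,T;\calH)$, and
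\begin{equation}\label{e:bal}
\int_0^T\Re\ip uy\,dt=\tfrac12\|x(T)\|^2-\tfrac12\|x(0)\|^2+D(x),\qquad D(x):=\|\Rh x\|_2^2 .
\end{equation}
Second, \eqref{e:ocp} has a minimizer whenever it is feasible.

A feasible state trajectory of \eqref{e:ocp} is called a \emph{transfer}. By \eqref{e:bal}, the OCP amounts to minimizing $D$ over all transfers. We denote the minimum by $V_T$ and call a transfer \emph{$\delta$-optimal} if $D(x)\le V_T+\delta$. A family of transfers $x_T$ on $[0,T]$ is \emph{asymptotically optimal} if $D(x_T)-V_T\to0$ as $T\to\infty$.

The reachability assumption of \cite{PSFMW21} is
\begin{equation}\label{e:reach}
0\in\calR_{T_0}(x_0)\quad\text{and}\quad x_1\in\calR_{T_1}(0)\qquad\text{for some }T_0,T_1>0.
\end{equation}
Let $\calX_-$ be the set of solutions on $[0,\infty)$ with $x(0)=x_0$ and $\UU$-valued control, such that state and control have compact support. Define $\calX_+$ in the same way on $(-\infty,0]$, with $x(0)=x_1$. Both sets are convex. Under \eqref{e:reach} we fix $\bar x_\pm\in\calX_\pm$ with controls $\bar u_\pm$ such that $(\bar x_-,\bar u_-)$ is supported in $[0,T_0]$ and $(\bar x_+,\bar u_+)$ in $[-T_1,0]$. As in \cite{PSFMW21}, we compare with the transfer
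\[
\bar x_T:=\bar x_-+S_T\bar x_+,\qquad T\ge T_0+T_1 .
\]
With $\beta:=(T_0+T_1)\|B\|u_{\max}$, contractivity gives $\|\bar x_T(t)\|\le\|x_0\|+\beta$. Together with \eqref{e:bal} this yields
\begin{equation}\label{e:ref}
\|\bar x_T\|_2^2\le(T_0+T_1)(\|x_0\|+\beta)^2,\qquad V_T\le D(\bar x_T)\le(\|x_0\|+\beta)^2 .
\end{equation}

\subsection{Loops and their Fourier transforms}
A \emph{loop} is a compactly supported function of the form
\[
w(t)=\int_{-\infty}^t\calT(t-s)Bv(s)\,ds,\qquad t\in\R,
\]
where $v\in L^\infty(\R;\C^m)$ has compact support. The control $v$ need not take values in $\UU$. Loops form a vector space that is invariant under translations and under convolution with $C_c^\infty(\R)$. The difference of two transfers on $[0,T]$ is a loop.

For a loop, $w$ and $\Rh w$ are compactly supported $L^2$-functions. As $\Rh$ is closed, the Fourier transform of $\Rh w$ is $\Rh\hat w$, so $\hat w$ and $\Rh\hat w$ are entire. Transforming the identity $\frac d{dt}\ip wz=\ip w{A^*z}+\ip{Bv}z$, $z\in\dom A^*$, gives
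\begin{equation}\label{e:ft}
\hat w(\omega)\in\dom A,\qquad(i\omega-A)\hat w(\omega)=B\hat v(\omega),\qquad\omega\in\C .
\end{equation}
In particular $A\hat w$ is entire. By closedness, $A$ and $\Rh$ commute with differentiation of $\hat w$. For $\omega\in\R$ we set
\[
\calM(\omega):=\{\hat w(\omega):w\text{ a loop}\}\subset\{z\in\dom A:(i\omega-A)z\in\ran B\}.
\]

\begin{lem}\label{l:rank}
There are loops $w_1,\dots,w_r$, $0\le r\le m$, and an entire function $d\not\equiv0$ such that $W:=(\hat w_1,\dots,\hat w_r):\C\to L(\C^r,\calH)$ has the following properties. The map $W(\omega)$ is injective if $d(\omega)\ne0$, and for each loop $w$ there is an entire $f:\C\to\C^r$ with $d\,\hat w=Wf$.
\end{lem}
\begin{proof}
Using a basis of $\ran B$, regard the functions $B\hat v$ belonging to loops as column vectors over the field of meromorphic functions. Choose a maximal linearly independent family $B\hat v_1,\dots,B\hat v_r$. If $r=0$, all loops vanish and we take $d=1$. Otherwise let $d\not\equiv0$ be an $r\times r$ minor of this family. The injectivity statement follows from \eqref{e:ft}.

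By Cramer's rule, each loop satisfies $d\,B\hat v=\sum_jf_jB\hat v_j$ with entire $f_j$. For $\Im\omega<0$ the operator $i\omega-A$ is injective, so \eqref{e:ft} gives $d\,\hat w=Wf$ there. The identity theorem extends this to $\C$.
\end{proof}

The next lemma is a version of the local Smith form, cf.\ \cite{GS71}. We include its short proof.

\begin{lem}\label{l:smith}
Let $\calY$ be a Hilbert space and let $F$ be holomorphic near $0\in\C$ with values in $L(\C^r,\calY)$. Then there are $\ell\le r$, integers $k_1,\dots,k_\ell\ge0$, and functions $\xi_1,\dots,\xi_r$ and $g_1,\dots,g_\ell$, holomorphic near $0$ with values in $\C^r$ and $\calY$, such that
\[
F(\zeta)\xi_j(\zeta)=\zeta^{k_j}g_j(\zeta)\quad(j\le\ell),\qquad F(\zeta)\xi_j(\zeta)=0\quad(j>\ell).
\]
Moreover, there is $\varepsilon>0$ such that for $|\zeta|<\varepsilon$ the $\xi_j(\zeta)$ form a basis of $\C^r$ and
\begin{equation}\label{e:indep}
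\Big\|\sum_{j\le\ell}c_jg_j(\zeta)\Big\|\ge\varepsilon\sum_{j\le\ell}|c_j|,\qquad c\in\C^\ell .
\end{equation}
In particular, if $0\ne\zeta_n\to0$, then any sequence of unit vectors $f_n\in\ran F(\zeta_n)$ has a convergent subsequence.
\end{lem}
\begin{proof}
By continuity, it suffices to obtain the factorization with both families $(\xi_j(0))$ and $(g_j(0))$ linearly independent. We use induction on $r$. The case $F\equiv0$, which includes $r=0$, is trivial. Otherwise let $k_1$ be the order of $F$ at $0$. After reordering the standard basis, $Fe_1=\zeta^{k_1}g_1$ with $g_1(0)\ne0$. Put $\xi_1:=e_1$. The functions $h_j:=\ip{Fe_j}{g_1(0)}/\ip{Fe_1}{g_1(0)}$ are holomorphic near $0$, and the $r-1$ columns $F(e_j-h_je_1)$, $j\ge2$, take values in $\{g_1(0)\}^\perp$. The induction hypothesis for these columns provides the remaining $g_j$, with values in $\{g_1(0)\}^\perp$, and the remaining $\xi_j$, as combinations of the $e_j-h_je_1$.

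For the last claim, write $f_n=\sum_jc_{nj}g_j(\zeta_n)$. The coefficients are bounded by \eqref{e:indep}.
\end{proof}

\subsection{The dissipation on long horizons}
For regular problems it is classical that a long horizon decouples into two half-line problems \cite{WK72}. We prove a statement of this kind for \eqref{e:ocp} by convexity alone. Under \eqref{e:reach}, let $z_\pm$ be the element of minimal norm in the $L^2$-closure of $\{\Rh x:x\in\calX_\pm\}$. Then
\begin{equation}\label{e:vi}
\Re\ip{\Rh x}{z_\pm}_2\ge\|z_\pm\|_2^2,\qquad x\in\calX_\pm .
\end{equation}

\begin{prop}\label{p:split}
Assume \eqref{e:reach}. Then $V_T\to V_\infty:=\|z_-\|_2^2+\|z_+\|_2^2$ as $T\to\infty$, and every asymptotically optimal family satisfies $\|\Rh x_T-z_--S_Tz_+\|_2\to0$.
\end{prop}
\begin{proof}
If $x_\pm\in\calX_\pm$ and $T$ is large, then $x_-+S_Tx_+$ is a transfer with dissipation $D(x_-)+D(x_+)$. Hence $\limsup V_T\le V_\infty$. We claim that every family of transfers $x_T$, with controls $u_T$, satisfies
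\begin{equation}\label{e:claim}
\liminf_{T\to\infty}\Re\ip{\Rh x_T}{z_-}_2\ge\|z_-\|_2^2,\qquad
\liminf_{T\to\infty}\Re\ip{\Rh x_T}{S_Tz_+}_2\ge\|z_+\|_2^2 .
\end{equation}
Suppose the first inequality fails. Since $S_T\Rh\bar x_+\to0$ weakly, there are $\eta>0$ and $t_j\to\infty$ such that $\tilde x_j:=x_{t_j}-S_{t_j}\bar x_+$ satisfies
\[
\Re\ip{\Rh\tilde x_j}{z_-}_2\le\|z_-\|_2^2-\eta .
\]
We may assume that $[0,T_0]$ and the intervals $[t_j-T_1,t_j]$ are pairwise disjoint. Each $\tilde x_j$ is a compactly supported solution starting at $x_0$, but its control may leave $\UU$ on $[t_j-T_1,t_j]$. Averaging repairs this. Choose $\kappa>0$ with $-\UU\subset\kappa\UU$ and put
\[
X_N:=\frac1{N+\kappa}\Big(\kappa\bar x_-+\sum_{j=1}^N\tilde x_j\Big).
\]
The control of $X_N$ is
\[
\frac1{N+\kappa}\Big(\sum_{j=1}^Nu_{t_j}+\kappa\Big[\bar u_--\frac1\kappa\sum_{j=1}^NS_{t_j}\bar u_+\Big]\Big).
\]
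The terms in the square bracket have disjoint supports, so the bracket is $\UU$-valued. By convexity of $\UU$ we get $X_N\in\calX_-$. But $\limsup_N\Re\ip{\Rh X_N}{z_-}_2\le\|z_-\|_2^2-\eta$, contrary to \eqref{e:vi}. The second inequality follows in the same way, by averaging $S_{-t_j}(x_{t_j}-\bar x_-)$ with $\kappa\bar x_+$.

Since $\|z_-+S_Tz_+\|_2^2\to V_\infty$, expanding the square and using \eqref{e:claim} gives
\[
\|\Rh x_T-z_--S_Tz_+\|_2^2\le D(x_T)-V_\infty+o(1).
\]
Applied to optimal transfers, this shows $\liminf V_T\ge V_\infty$. Both assertions follow.
\end{proof}

\section{Turnpike analysis}\label{s:tp}
\subsection{Examples}\label{s:ex}
The first example has no spectral gap. The second has one, but $\ker R$ turns out to be much larger than necessary.

\smallskip
{\bf Diffusion on the line}. Let $\calH=L^2(\R)$, $J=0$, $R=-\partial_s^2$ on $H^2(\R)$, and $Bu=\sum_{j=1}^3u_j\chi_{[j-1,j]}$. Then (I) holds, $\ker R=\{0\}$ and $\sigma(R)=[0,\infty)$.

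This system has many loops, as a flatness construction in the manner of \cite{LMR00} shows. Let $g$ be a compactly supported Gevrey function of order less than two, and put
\[
v:=\Big(g,\ -2\sum_{k\ge0}\frac{g^{(k)}}{(2k)!},\ g\Big).
\]
Integration by parts gives $\int e^{\eta^2t}v_2\,dt=-2\cos\eta\int e^{\eta^2t}g\,dt$. Once the control has ended, the spatial Fourier transform of the state at $\eta$ therefore contains the factor $1-2e^{-i\eta}\cos\eta+e^{-2i\eta}=0$. So $v$ generates a loop, and if $v$ is small, any two states on it satisfy \eqref{e:reach}. Theorem~\ref{t:nogap} will show that $\int_0^T\|x_T^\star\|^2dt$ stays bounded under \eqref{e:reach}, although there is no Poincar\'e inequality on $\R$.

\smallskip
{\bf Timoshenko beam}. We write the (complexified) beam of \cite[Sec.~3.1]{PSFMW21} in terms of displacements $q$ and momenta $p$, both in $L^2(0,1;\C^2)$. Let $Kp:=(p_1'-p_2,p_2')$ on $\{p\in H^1:p(0)=0\}$, so that $K^*q=(-q_1',-q_1-q_2')$ on $\{q\in H^1:q(1)=0\}$. With constants $R_1,R_2>0$ and $\alpha\in(0,\frac12]$,
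\[
J(q,p)=(Kp,-K^*q),\qquad R(q,p)=(0,0,R_1p_1,R_2p_2),\qquad Bu=(0,0,0,b_u),
\]
where $b_u:=u_1\chi_{[0,\alpha]}+u_2\chi_{[1-\alpha,1]}$. Here (II) holds, and $\ker R=\{p=0\}$ has infinite dimension. Corollary~\ref{c:beam} will give a turnpike towards the two-dimensional space of static deflections
\begin{equation}\label{e:E}
\begin{aligned}
\calE&:=\{z\in\ker R\cap\dom A:Az\in\ran B\}\\
&\phantom{:}=\Big\{\Big(0,\ s\mapsto\int_s^1b_u,\ 0,\ 0\Big):u\in\C^2\Big\}.
\end{aligned}
\end{equation}

\subsection{A characterization of subspace turnpike behavior}
As in the converse turnpike results of \cite{GM16}, we require the estimate for nearly optimal trajectories as well.

\begin{defn}[Robust turnpike]
Let $(x_0,x_1)$ satisfy \eqref{e:reach}. A closed subspace $\calV\subset\calH$ is a \emph{robust turnpike} for $(x_0,x_1)$ if there are $\delta,M>0$ such that
\[
\int_0^T\dist^2(x(t),\calV)\,dt\le M
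\]
for all $T\ge T_0+T_1$ and all $\delta$-optimal transfers $x$ on $[0,T]$.
\end{defn}

For $\omega\in\R$ let $\calV_\omega$ be the linear span of all vectors $\hat w^{(k)}(\omega)$, where $w$ is a loop, $k\ge0$, and
\begin{equation}\label{e:chain}
\hat w(\omega),\ \hat w'(\omega),\ \dots,\ \hat w^{(k)}(\omega)\in\ker R .
\end{equation}
Condition \eqref{e:chain} is equivalent to $\Rh\hat w(\omega+\zeta)=O(\zeta^{k+1})$ as $\zeta\to0$. Let $\calV_*\subset\ker R$ be the closed linear span of all $\calV_\omega$, $\omega\in\R$.

\begin{thm}\label{t:char}
Let $\calV\subset\calH$ be a closed subspace and $Q$ the orthogonal projection onto $\calV^\perp$. The following are equivalent.
\begin{itemize}
\item[(a)] $\calV$ is a robust turnpike for some pair $(x_0,x_1)$ satisfying \eqref{e:reach}.
\item[(b)] $\calV$ is a robust turnpike for every such pair.
\item[(c)] There is $\gamma\ge0$ such that $\|Qw\|_2\le\gamma\|\Rh w\|_2$ for all loops $w$.
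\item[(d)] $\calV\supset\calV_*$, and there are $c,\Omega>0$ such that
\begin{equation}\label{e:hf}
\|Qz\|\le c\|\Rh z\|\qquad\text{for all }z\in\calM(\omega),\ \omega\in\R,\ |\omega|\ge\Omega .
\end{equation}
\end{itemize}
In this case, under \eqref{e:reach}, every $\delta$-optimal transfer with $\delta\ge0$ and $T\ge T_0+T_1$ satisfies
\begin{equation}\label{e:bound}
\Big(\int_0^T\dist^2(x(t),\calV)\,dt\Big)^{\frac12}\le\big(\sqrt{T_0+T_1}+2\gamma\big)(\|x_0\|+\beta)+\gamma\sqrt\delta .
\end{equation}
\end{thm}

We may thus speak of robust turnpikes without naming the endpoints. For $\delta=0$, \eqref{e:bound} is the state integral turnpike property of \cite[Def.~5]{PSFMW21}. A spectral gap gives (c) for $\calV=\ker R$, so \cite[Thm.~6]{PSFMW21} is a special case. Condition (c) is a form of cyclo-dissipativity \cite{HM80}. The passage between such inequalities and pointwise frequency inequalities is standard, see \cite{WT98}. The point of (d) is that no estimate is required at bounded frequencies.

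\begin{proof}
(c)$\Rightarrow$\eqref{e:bound}$\Rightarrow$(b). Since $x-\bar x_T$ is a loop,
\[
\|Qx\|_2\le\|\bar x_T\|_2+\gamma\big(D(x)^{\frac12}+D(\bar x_T)^{\frac12}\big).
\]
Now use $D(x)\le D(\bar x_T)+\delta$ and \eqref{e:ref}.

(b)$\Rightarrow$(a). The pair $(0,0)$ satisfies \eqref{e:reach}.

(a)$\Rightarrow$(c). Choose $x_\pm\in\calX_\pm$ with $D(x_-)+D(x_+)\le V_\infty+\delta/3$. Let $w$ be a loop with control $v$ and $D(w)\le\delta/3$. Take $n$ so large that $v/\sqrt n$ is $\UU$-valued. For large $T$ we can insert $n$ translates of $(w,v)/\sqrt n$ between $x_-$ and $S_Tx_+$, with all supports disjoint. The resulting transfer has dissipation at most $V_\infty+2\delta/3$. By Proposition~\ref{p:split} it is $\delta$-optimal if $T$ is large. Hence $\|Qw\|_2^2=n\|Qw/\sqrt n\|_2^2\le M$. By homogeneity, (c) holds with $\gamma^2=3M/\delta$.

(c)$\Rightarrow$(d). Let $w$ be a loop, $\omega_0\in\R$, and $\phi\in C_c^\infty(\R)$ with $\|\phi\|_2=1$. Put $\phi_\varepsilon(t):=\sqrt\varepsilon\,e^{i\omega_0t}\phi(\varepsilon t)$. Applying (c) to $\phi_\varepsilon*w$ and using Plancherel's theorem gives
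\[
\int_\R|\hat\phi_\varepsilon|^2\big(\gamma^2\|\Rh\hat w\|^2-\|Q\hat w\|^2\big)\,d\omega\ge0 .
\]
The bracket is bounded and continuous, and the probability densities $|\hat\phi_\varepsilon|^2/2\pi$ concentrate at $\omega_0$ as $\varepsilon\to0$. Thus $\|Q\hat w\|\le\gamma\|\Rh\hat w\|$ on all of $\R$, which implies \eqref{e:hf}. If \eqref{e:chain} holds, it follows that $Q\hat w(\omega+\zeta)=O(\zeta^{k+1})$ for real $\zeta\to0$. Hence $Q\hat w^{(k)}(\omega)=0$, and so $\calV_*\subset\calV$.

(d)$\Rightarrow$(c). Take $W$ from Lemma~\ref{l:rank} and fix $\omega_0\in\R$. Apply Lemma~\ref{l:smith} to $F(\zeta):=\Rh W(\omega_0+\zeta)$, and put $W_j(\zeta):=W(\omega_0+\zeta)\xi_j(\zeta)$. We first show that for every $k\ge0$,
\begin{equation}\label{e:order}
\Rh W_j=O(\zeta^{k+1})\quad\Longrightarrow\quad QW_j=O(\zeta^{k+1}).
\end{equation}
The functions $t^ne^{-i\omega_0t}$, $0\le n\le k$, are linearly independent. Hence there is $\phi\in C_c^\infty(\R;\C^r)$ with $\hat\phi(\omega_0+\zeta)=\xi_j(\zeta)+O(\zeta^{k+1})$. The loop $w:=\sum_{n=1}^r\phi_n*w_n$ has $\hat w=W\hat\phi$. If the left side of \eqref{e:order} holds, then $w$ satisfies \eqref{e:chain} at $\omega_0$. So $\hat w(\omega_0),\dots,\hat w^{(k)}(\omega_0)$ lie in $\calV_*\subset\calV$, which gives the right side.

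By \eqref{e:order}, $QW_j=O(\zeta^{k_j})$ for $j\le\ell$ and $QW_j\equiv0$ for $j>\ell$. Let $\zeta$ be small, and write an arbitrary $\xi\in\C^r$ as $\sum_jc_j\xi_j(\zeta)$. Then \eqref{e:indep} gives
\[
\|QW(\omega_0+\zeta)\xi\|\le C\sum_{j\le\ell}|c_j||\zeta|^{k_j}\le\frac C\varepsilon\|\Rh W(\omega_0+\zeta)\xi\| .
\]
Finitely many such neighborhoods cover $[-\Omega,\Omega]$. Every loop satisfies $\hat w(\omega)\in\ran W(\omega)$ outside the discrete zero set of $d$. Together with \eqref{e:hf} we obtain $\|Q\hat w\|\le\gamma\|\Rh\hat w\|$ a.e.\ on $\R$, with $\gamma$ independent of $w$. Plancherel's theorem yields (c).
\end{proof}

\begin{cor}\label{c:finite}
Suppose that \eqref{e:hf} holds with $Q=I$. Then $\dim\calV_*<\infty$, and a closed subspace is a robust turnpike if and only if it contains $\calV_*$.
\end{cor}
\begin{proof}
By Theorem~\ref{t:char}, only the dimension remains to be bounded. For $|\omega_0|>\Omega$, \eqref{e:chain} and \eqref{e:hf} force $\hat w(\omega_0+\zeta)=O(\zeta^{k+1})$, so $\calV_{\omega_0}=\{0\}$.

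By \eqref{e:hf}, $\Rh W(\omega)$ is injective for real $|\omega|\ge\Omega$ with $d(\omega)\ne0$. Its Gram determinant is real analytic, so it is injective for all real $\omega$ outside a closed discrete set $Z$. In the notation of the preceding proof we therefore have $\ell=r$ at every $\omega_0\in\R$, and all $k_j$ vanish if $\omega_0\notin Z$.

Let a loop $w$ satisfy \eqref{e:chain} at $\omega_0$. By Lemma~\ref{l:rank}, $\hat w(\omega_0+\zeta)=\sum_jc_j(\zeta)W_j(\zeta)$ with meromorphic $c_j$, and \eqref{e:indep} gives $c_j=O(\zeta^{k+1-k_j})$. Hence $\hat w^{(k)}(\omega_0)$ is a linear combination of the vectors $W_j^{(n)}(0)$ with $n<k_j$. Thus $\dim\calV_{\omega_0}\le\sum_jk_j$, and only the finitely many points of $Z\cap[-\Omega,\Omega]$ contribute to $\calV_*$.
\end{proof}

An integral bound such as \eqref{e:old} allows excursions of fixed size in the middle of the horizon. The next theorem excludes them.

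\begin{thm}\label{t:layers}
Assume \eqref{e:reach}, let $\calV$ be a robust turnpike, and let $Q$ be as in Theorem~\ref{t:char}. There are $\theta_-\in L^2(0,\infty;\calH)$ and $\theta_+\in L^2(-\infty,0;\calH)$ such that every asymptotically optimal family satisfies
\begin{equation}\label{e:layers}
\|Qx_T-\theta_--S_T\theta_+\|_2\to0\qquad(T\to\infty).
\end{equation}
Suppose in addition that, for some $\Omega>0$,
\begin{equation}\label{e:res}
(i\omega-A)^{-1}\in L(\calH)\text{ exists and is uniformly bounded for real }|\omega|\ge\Omega .
\end{equation}
Then every such family also satisfies
\begin{equation}\label{e:point}
\lim_{\tau\to\infty}\ \sup_{T\ge2\tau}\ \max_{\tau\le t\le T-\tau}\dist(x_T(t),\calV)=0 .
\end{equation}
\end{thm}
\begin{proof}
Choose $x_\pm^n\in\calX_\pm$ with $\Rh x^n_\pm\to z_\pm$ in $L^2$. The differences $x_\pm^n-x_\pm^{n'}$ are loops. By Theorem~\ref{t:char}(c), $Qx_\pm^n$ therefore converges in $L^2$ to some $\theta_\pm$. For fixed $n$ and large $T$, the function $x_T-x_-^n-S_Tx_+^n$ is a loop as well. So (c) and Proposition~\ref{p:split} give
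\[
\limsup_{T\to\infty}\|Qx_T-\theta_--S_T\theta_+\|_2\le\sum_\pm\Big(\|Qx_\pm^n-\theta_\pm\|_2+\gamma\|\Rh x_\pm^n-z_\pm\|_2\Big).
\]
Letting $n\to\infty$ proves \eqref{e:layers}. In particular,
\[
e(\tau):=\sup_{T\ge2\tau}\|Qx_T\|_{L^2(\tau,T-\tau)}\to0\qquad(\tau\to\infty).
\]

Now assume \eqref{e:res}, and regard $G(\omega):=(i\omega-A)^{-1}B$ as an element of $\calH^m$. The function $(1+i\omega-A)^{-1}B$ is square integrable, being the Fourier transform of $e^{-t}\calT(t)B\chi_{[0,\infty)}(t)$. The identities
\[
G(\omega)=\big(I+(i\omega-A)^{-1}\big)(1+i\omega-A)^{-1}B,\qquad G'(\omega)=-i(i\omega-A)^{-1}G(\omega)
\]
show that $G$ and $G'$ are square integrable over $|\omega|>\Omega$.

Take a Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$, and put $\psi_N:=N\psi(N\cdot)$. For $N>\Omega$ define $K_N$ by $\hat K_N=(1-\hat\psi_N)G$. Then $\hat K_N\to0$ in $H^1(\R;\calH^m)$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $\|K_N\|_{L^1}\to0$.

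The loop $w:=x_T-\bar x_T$ has a control $v$ bounded by $2u_{\max}$, and $\|Qw\|_2\le C$ for all large $T$. By \eqref{e:ft}, $w=K_N*v+\psi_N*w$. For large $\tau$ we have $w=x_T$ on $[\tau,T-\tau]$. Hence, for $t\in[2\tau,T-2\tau]$,
\[
\|Qx_T(t)\|\le2u_{\max}\|K_N\|_{L^1}+\|\psi_N\|_2\,e(\tau)+C\|\psi_N\|_{L^2(\R\setminus[-\tau,\tau])}.
\]
Let first $\tau\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{Turnpikes without a spectral gap}
We come to our main result. Since $\calV_*\subset\ker R$ always holds, the only possible obstruction to a robust turnpike at $\ker R$ is \eqref{e:hf}. In case (I) it never occurs.

\begin{thm}\label{t:nogap}
Assume {\rm(I)}. Then $\ker R$ is a robust turnpike, whatever the spectrum of $R$. For all endpoints satisfying \eqref{e:reach}, the conclusions \eqref{e:bound}, \eqref{e:layers} and \eqref{e:point} hold with $\calV=\ker R$.

If moreover $\ran B\cap\ker R=\{0\}$, they hold with $\calV=\calV_*$, which is then finite-dimensional and is the smallest robust turnpike.
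\end{thm}
\begin{proof}
For real $\omega\ne0$ we have $\|J(i\omega+R)^{-1}\|\le a+a'/|\omega|$ and
\[
i\omega-A=\big(I-J(i\omega+R)^{-1}\big)(i\omega+R).
\]
Hence $(i\omega-A)^{-1}$ exists for large $|\omega|$ and has norm $O(1/|\omega|)$. This gives \eqref{e:res}. It also gives
\begin{equation}\label{e:strong}
i\omega(i\omega-A)^{-1}\to I\quad\text{strongly as }|\omega|\to\infty,
\end{equation}
because these operators are uniformly bounded and converge on $\dom A$.

We verify \eqref{e:hf} for $Q=I-P$, where $P$ is the orthogonal projection onto $\ker R$. Note that $\ker R\subset\dom R=\dom A$ and $\|JP\|\le a'$. By skew-adjointness, $\|PJz\|\le a'\|z\|$ on $\dom J$. Put $J_0:=PJP$.

Let $(i\omega-A)z=Bu$ with $|\omega|$ large, and write $p:=Pz$, $q:=Qz$. Applying $P$ gives
\[
(i\omega-J_0)p=PJq+PBu .
\]
Since $(i\omega-A)p=(i\omega-J_0)p-QJp$, it follows that $(i\omega-A)q=QBu-PJq+QJp$. Eliminating $p$, we arrive at
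\[
(i\omega-A)q=F(1/\omega)u+h,
\]
where
\begin{align*}
F(\zeta)&:=QB+\zeta\,QJP(i-\zeta J_0)^{-1}PB,\\
h&:=\big(QJP(i\omega-J_0)^{-1}-I\big)PJq .
\end{align*}
The function $F$ is holomorphic near $0$ with values in $L(\C^m,\calH)$, and $\|h\|\le C\|q\|$ uniformly for large $|\omega|$.

Suppose that \eqref{e:hf} fails. As $\Rh z=\Rh q$, there are then solutions $(\omega_n,z_n,u_n)$ as above with $|\omega_n|\to\infty$, $\|q_n\|=1$ and $\Rh q_n\to0$. With $f_n:=F(1/\omega_n)u_n$ we have
\[
q_n=(i\omega_n-A)^{-1}f_n+O(1/|\omega_n|).
\]
In particular $f_n\ne0$ for large $n$. By Lemma~\ref{l:smith} we may assume that $f_n/\|f_n\|$ converges to a unit vector $f$. Now \eqref{e:strong} yields
\[
q_n=\frac{\|f_n\|}{i\omega_n}\big(f+o(1)\big)+o(1).
\]
The modulus of the scalar factor must tend to one. So a subsequence of $(q_n)$ converges in norm to a unit vector $q_\infty\perp\ker R$. Since $\Rh$ is closed, $\Rh q_\infty=0$, a contradiction. Thus Theorem~\ref{t:char}(d) holds for $\ker R$, and Theorem~\ref{t:layers} applies.

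Finally let $\ran B\cap\ker R=\{0\}$. By \eqref{e:strong} and $\dim\ran B<\infty$, any sequence of unit vectors $z_n\in(i\omega_n-A)^{-1}\ran B$ with $|\omega_n|\to\infty$ has a subsequence converging to a unit vector in $\ran B$. If $\Rh z_n\to0$, this limit would lie in $\ker R$, which is impossible. Hence \eqref{e:hf} holds with $Q=I$, and Corollary~\ref{c:finite} and Theorem~\ref{t:layers} apply.
\end{proof}

In case (II), condition \eqref{e:hf} has to be checked for the system at hand. We do this for the beam, where it reduces the size of the turnpike.

\begin{cor}\label{c:beam}
For the Timoshenko beam of Section~\ref{s:ex}, the two-dimensional space $\calE$ in \eqref{e:E} is a robust turnpike. Under \eqref{e:reach}, the conclusions \eqref{e:bound}, \eqref{e:layers} and \eqref{e:point} hold with $\calV=\calE$.
\end{cor}
\begin{proof}
Let $z=(q,p)\in\dom A$, $|\omega|\ge1$ and $f:=(i\omega-A)z$. With $\tilde z:=(q,-p)$, the numbers $\ip{Jz}{\tilde z}=2\Re\ip{Kp}q$ and $\ip{Rz}{\tilde z}$ are real. Hence $\omega(\|q\|^2-\|p\|^2)=\Im\ip f{\tilde z}$, and so
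\begin{equation}\label{e:equi}
\|z\|^2\le2\|p\|^2+|\ip f{\tilde z}|/|\omega| .
\end{equation}
Also $\min(R_1,R_2)\|p\|^2\le\|\Rh z\|^2=\Re\ip fz$. Thus $\|z\|\le C\|f\|$. Imaginary points of $\sigma(A)$ lie on its boundary and are therefore approximate eigenvalues, so \eqref{e:res} follows.

Now let $f\in\ran B$. As this space is finite-dimensional,
\[
\|f\|\le C\|(1-A)^{-1}f\|=C\|z+(i\omega-1)(1-A)^{-1}z\|\le3C|\omega|\|z\| .
\]
Since $|\ip f{\tilde z}|\le\|f\|\|p\|$, \eqref{e:equi} gives $\|z\|\le(2+3C)\|p\|$. This implies \eqref{e:hf} with $Q=I$.

It remains to show $\calV_*\subset\calE$. Assume \eqref{e:chain} and put $z_j:=\hat w^{(j)}(\omega)$, $z_{-1}:=0$. Differentiating \eqref{e:ft} gives $i(\omega z_k+kz_{k-1})-Az_k\in\ran B$. The first term has zero $p$-component, while $Az_k$ and all vectors in $\ran B$ have zero $q$-component. Hence the first term vanishes and $z_k\in\calE$.
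\end{proof}

\subsection{On the assumptions}
The analogue of Theorem~\ref{t:nogap} in case (II) is false, even for exactly optimal trajectories.

\begin{prop}\label{p:counter}
There is a system with $m=1$ and $R$ bounded and injective, and there are endpoints satisfying \eqref{e:reach}, such that the optimal states satisfy
\[
\int_0^T\dist^2(x_T^\star(t),\ker R)\,dt\to\infty\qquad(T\to\infty).
\]
\end{prop}
\begin{proof}
For $n\ge1$ let $L_n:=2^{8n}$, $\omega_n:=2^{9n}$ and $\lambda_n:=i\omega_n-1$. Let $N_n$ be the nilpotent shift $e_k\mapsto e_{k+1}$ on $\C^{L_n}$. On $\calH:=\bigoplus_n\C^{L_n}$ put
\[
A:=\bigoplus_n(\lambda_n+N_n),\quad R:=\bigoplus_n\big(I-\tfrac12(N_n+N_n^*)\big),\quad Bu:=(2^{-n}ue_1)_n .
\]
Then $R$ is bounded with positive definite blocks, $J:=A+R$ is skew-adjoint, and $\calT$ extends to a group. Let $\UU$ be the closed unit disc and $x_1:=0$. Define
\[
v(t):=\chi_{[0,2\pi]}(t)\,e^{-t}\sin t\sum_{j\ge1}2^{-j}e^{i\omega_jt},\qquad x_0:=-\int_0^{2\pi}\calT(-t)Bv(t)\,dt .
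\]
The control $v$ is continuous and $\UU$-valued and steers $x_0$ to $0$, so \eqref{e:reach} holds. All $\omega_j-\omega_n$ are even integers, hence $\int e^{-\lambda_nt}v(t)\,dt=0$. This means that the first entry of each block of $x_0$ vanishes.

\emph{Step 1: $\calT(\cdot)x_0\notin L^2(0,\infty;\calH)$.} The response $\tilde x$ to $v$ from the zero state equals $-\calT(t)x_0$ for $t\ge2\pi$. The $k$th entry of its $n$th block has Fourier transform
\[
2^{-n}\hat v(\omega)\big(1+i(\omega-\omega_n)\big)^{-k}.
\]
Here $\hat v(\omega)=\sum_j2^{-j}\varphi(\omega-\omega_j)$, where $\varphi$ is the Fourier transform of $\chi_{[0,2\pi]}e^{-t}\sin t$. We have $\varphi(0)>0$ and $|\varphi(\omega)|\le C/|\omega|$. So there is $c>0$ such that $|\hat v(\omega)|\ge c2^{-n}$ for large $n$ and $|\omega-\omega_n|\le L_n^{-1/2}$. For these $\omega$ and $k\le L_n$, also $|1+i(\omega-\omega_n)|^{-2k}\ge1/e$. By Plancherel's theorem, each block with large $n$ contributes at least $c^216^{-n}L_n^{1/2}/(\pi e)=c^2/(\pi e)$ to $\|\tilde x\|_2^2$. The sum diverges.

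\emph{Step 2: $x_0$ has compactly supported null controls that are arbitrarily small in $L^2\cap L^\infty$.} Write $\delta_h$ for the Dirac measure at $h$, and let $\mu_n$ be the $L_n$-fold convolution power of $\frac12(\delta_0+\delta_{\pi/\omega_n})$. This is a probability measure on $[0,2^{-n}\pi]$ whose Fourier transform vanishes to order $L_n$ at $\omega_n$. For $l\ge0$, the infinite convolution $\nu_l:=\mu_{l+1}*\mu_{l+2}*\cdots$ is a probability measure on $[0,2^{-l}\pi]$. Let $g\in C_c(\R)$ be supported in $[0,\infty)$, and put $v_g(t):=e^{-t}(\nu_0*g)(t)$. Then
\[
\int t^ke^{-\lambda_nt}v_g(t)\,dt=0\qquad\text{for all }n\text{ and }0\le k<L_n .
\]
Hence $\int\calT(-t)Bv_g(t)\,dt=0$, and $v-v_g$ also steers $x_0$ to $0$.

Put $f(t):=e^tv(t)$. The measure $\frac12(\delta_0+\delta_h)$ has the convolution inverse $2\sum_{j\ge0}(-1)^j\delta_{jh}$. So for each $l\ge1$ there is a continuous $g_l$ of polynomial growth, supported in $[0,\infty)$, with $\mu_1*\dots*\mu_l*g_l=f$. The functions $\nu_0*g_l=\nu_l*f$ are supported in $[0,3\pi]$ and tend to $f$ uniformly. Thus $v-e^{-t}(\nu_0*g_l)\to0$ in $L^2\cap L^\infty$. For fixed $l$, cutting $g_l$ off continuously far to the right changes $e^{-t}(\nu_0*g_l)$ arbitrarily little in both norms. This proves Step~2.

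\emph{Step 3.} For a transfer let $\eta=(\eta_n)_n$ collect the first entries of the blocks. Then
\[
\dot\eta_n=\lambda_n\eta_n+2^{-n}u,\qquad\eta(0)=\eta(T)=0,\qquad y=\sum_n2^{-n}\eta_n .
\]
The supplied energy therefore equals $\|\eta\|_2^2$, and this is at most $\|u\|_2^2$ by Young's inequality. By Step~2, the optimal transfers satisfy $\|\eta_T^\star\|_2\to0$.

In each block of $x_T^\star-\calT(\cdot)x_0$, the first entry is the corresponding entry of $\eta_T^\star$. Every further entry is the convolution of the preceding one with $e^{\lambda_nt}\chi_{[0,\infty)}$, which has $L^1$-norm one. So each entry tends to zero in the norm of $L^2(0,T)$. Consequently $\liminf_T\|x_T^\star\|_2^2$ is at least the contribution of any finite number of blocks to $\int_0^\infty\|\calT(t)x_0\|^2dt$. Since $\ker R=\{0\}$, Step~1 completes the proof.
\end{proof}

\begin{rem}
Two further hypotheses deserve a comment.

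(a) The reachability of $0$ from $x_0$ cannot be replaced by feasibility, even if $\calT$ is exponentially stable. Let $\calH=L^2(1,2)$, $J=0$, $(Rz)(s)=sz(s)$ and $(Bu)(s)=(1+s)u_1+u_2$. Let $\UU$ be the closed unit bidisc, and let $x_0=x_1$ be the constant function $1$. The control $(e^t-1,1)$ on $[0,\log2]$ steers $0$ to $x_1$. The control of any transfer satisfies
\[
1=e^{-sT}+\int_0^Te^{-s(T-t)}\big((1+s)u_1(t)+u_2(t)\big)\,dt
\]
for $s\in(1,2)$, and thus for all $s\in\C$. The choice $s=-1$ forces $u_2\equiv-1$. Uniqueness of the Laplace transform then gives $u_1\equiv1$. So for each $T$ the only transfer is the constant one, and the integral in \eqref{e:old} equals $T$.

(b) The loop inequality behind Theorem~\ref{t:nogap} depends on $m<\infty$. If the input space is $\calH$ and $B=I$, then $\phi(t)z$ is a loop for all $\phi\in C_c^\infty(\R)$ and $z\in\dom A$. In case (I), condition (c) of Theorem~\ref{t:char} for $\calV=\ker R$ is then equivalent to the spectral gap.
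\end{rem}

\section{Conclusions}\label{s:con}
For finitely many inputs and endpoints connected through the origin, a closed subspace is a robust turnpike of the minimal energy supply problem exactly when it contains $\calV_*$ and satisfies one high-frequency inequality. When $J$ is $R$-bounded with bound less than one, $\ker R$ always passes this test, so that no spectral gap is needed and the turnpike is pointwise. When $R$ is $J$-bounded, $\ker R$ may fail the test. It may also be far larger than necessary, as for the damped Timoshenko beam. We have not addressed rates of convergence in \eqref{e:layers} and \eqref{e:point}, nor unbounded input operators.

\end{document}
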